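# Kingman's Bound for Queues in Series: The Sharp Logarithmic Corrections

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bandi, Bertsimas and Youssef approximate the mean system time in $J$ queues in series by averaging a robust worst case formula, calibrated to $J$ times Kingman's bound. We determine how fast the mean can grow with $J$ when only two moments are known. Consider initially empty single-server FCFS queues with independent interarrival and service times, arrival rate $\lambda$ and bottleneck intensity $\rho<1$. We prove that the mean total wait, averaged over the first $n$ jobs, is at most a universal constant times $\min\{\Gamma\sqrt n,\ \lambda\Gamma^2/(1-\rho)\}$, where $\Gamma^2=\sigma_a^2+(\log 2J)^\kappa\sum_j\sigma_j^2$. Here $\kappa=1/2$ if the arrivals and each station follow their own fixed laws, and $\kappa=3/2$ if the laws may change from job to job. For large $J$, $n\ge 2J$ and $\rho\ge1/2$, both exponents are attained by light-tailed service times with a common mean and variance. Thus no constant multiple of $J$ times Kingman's bound is valid. For renewal lines with the moments of the Markovian line, the best two-moment prediction of the steady-state system time errs by a factor of order $(\log J)^{1/4}$.

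*Key words:* Transient Queueing Theory, Queues in Series, Moment Bounds, Robust Optimization, Last Passage Percolation

## 1. Introduction

Kingman (1962) showed that the steady-state mean wait in a $GI/GI/1$ queue is at most $\lambda(\sigma_a^2+\sigma_s^2)/(2(1-\rho))$. The bound is useful because it needs only means and variances. Osogami and Raymond (2013) gave a transient counterpart of order $\sqrt n$. In production lines and communication paths, however, a job visits many queues, and only the first is known to receive renewal input. Kingman's bound therefore cannot be applied station by station.

Robust optimization avoids the analysis of departure processes. Following Bertsimas et al. (2011), the manuscript of Bandi, Bertsimas and Youssef (henceforth BBY) derives a closed form worst case system time for $J$ queues in series. BBY then average it over random variability parameters. For light tails, their Section 4.2 treats $J$ times Kingman's bound as an upper bound on the mean and calibrates the average to it. This raises two questions: **(a)** how large must the variability parameters be for the worst case formula to bound the true mean, and **(b)** how accurate can any calibration based on two moments be?

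Glynn and Whitt (1991) studied long lines through last passage percolation. For identically distributed weights $X$, Martin (2002, 2004) proved that passage times grow linearly when $\int_0^\infty \mathbb P(X>t)^{1/2}dt<\infty$. Ganguly et al. (2024) showed that finite variance is not enough. Baslingker et al. (2026a,b) found the exact condition, $\int_0^\infty t^{1/3}\mathbb P(X>t)^{2/3}dt<\infty$, together with finite-size estimates. In particular, tails of order $t^{-2}$ give mean passage times of order $N(\log N)^{3/4}$ in an $N\times N$ square. These results concern a single law shared by all jobs and stations. In the queueing literature, Ciucu and Mehri (2023) bound delay tails in light-tailed tandems, and Burchard et al. (2011) obtain delays of order $J\log J$ when a job keeps the same service time at every station. We know of no earlier two-moment bound with the sharp dependence on $J$.

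### Contributions

We answer both questions, up to universal constants, for initially empty single-server lines.

**(a)** With an arbitrary service law at each station, the worst case formula of BBY bounds the mean once the service parameters are of order $\sigma_j(\log 2J)^{1/4}$. This holds for every horizon and every $\rho<1$. The resulting steady-state order $J\sqrt{\log J}/(1-\rho)$ cannot be improved.

**(b)** If the service laws may also vary between jobs, with the same means and variances, the sharp long-run order becomes $J(\log J)^{3/2}/(1-\rho)$. The lower bound rests on a new construction, in which independent weights of bounded variance achieve the growth $N(\log N)^{3/4}$ of the infinite-variance critical law.

**(c)** For renewal lines with the moments of the Markovian line, and $\rho\geq 1/2$, the minimax error factor of a steady-state prediction has order $(\log J)^{1/4}$.

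The lower bound in (a) is a version of the multiscale constructions of Ganguly et al. (2024) and Baslingker et al. (2026a), and we include a short proof. Our upper bounds use the method of Baslingker et al. (2026a), which inserts weights in decreasing order of size. Applying their theorem to unequal laws through Chebyshev's inequality gives only the exponent in (b). The new steps are an insertion estimate that shows variation between stations costs only a constant factor, and the construction that shows variation between both jobs and stations costs a full factor $\log J$.

Section 2 gives the model and the main theorems. Sections 3 and 4 prove the upper and lower bounds. Section 5 draws consequences and Section 6 concludes. The insertion estimate is proved in the Appendix.

## 2. Proposed Framework

Throughout, $c$ and $C$, with or without subscripts, denote positive universal constants.

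### 2.1. Modeling the Primitives

Jobs $i=1,2,\ldots$ visit stations $j=1,\ldots,J$ in order. Each station has one first-come first-served (FCFS) server and an unlimited buffer, and starts empty. Let $T_i$ be the interarrival times and $X_{ij}$ the service times.

**Assumption 1.** *The variables $T_i$ and $X_{ij}$ are nonnegative and mutually independent, with*
$$\mathbb E T_i=1/\lambda,\quad \operatorname{Var}T_i\le\sigma_a^2,\quad \mathbb EX_{ij}=1/\mu_j,\quad \operatorname{Var}X_{ij}\le\sigma_j^2,\quad \rho=\max_j\lambda/\mu_j<1 .$$

We call the line a *renewal line* if the laws of $T_i$ and $X_{ij}$ do not depend on $i$. They may depend on $j$. Write
$$\delta=(1-\rho)/\lambda,\qquad V=\sum_j\sigma_j^2,\qquad Y_{ij}=X_{ij}-1/\mu_j .$$

### 2.2. Performance Metrics and Main Results

A *path* is a sequence of sites $(i,j)$ in which each step increases one coordinate by one. The system time of job $n$ is given by the standard formula (Eq. (29) of BBY)
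$$S_n=\max_{1\le k\le n}\Big(\max_{\pi:(k,1)\to(n,J)}\sum_{(i,j)\in\pi}X_{ij}-\sum_{i=k+1}^nT_i\Big).\tag{1}$$
We study the total wait $W_n=S_n-\sum_jX_{nj}$ and the average $\overline W_n=n^{-1}\sum_{i\le n}\mathbb EW_i$.

For single servers and light tails, the main term of the worst case bound of BBY (Theorem 6 and Eq. (37)) is
$$\Phi_n(\Gamma)=\max_{0\le x\le n}\big(\Gamma\sqrt x-\delta x\big),\qquad \Gamma=\Gamma_a+\Big(\sum_j(\Gamma_s^{(j)})^2\Big)^{1/2},\tag{2}$$
where $\Gamma_a,\Gamma_s^{(j)}\ge 0$ are the variability parameters. The value $\Phi_n(\Gamma)$ is within a factor of four of $\min\{\Gamma\sqrt n,\Gamma^2/\delta\}$.

**Theorem 1. (Two-Moment Bound for Queues in Series)** *Under Assumption 1, let $\kappa=1/2$ for a renewal line and $\kappa=3/2$ otherwise. For all $J,n\ge1$,*
$$\overline W_n\le C\min\Big\{\Gamma\sqrt n,\ \frac{\lambda\Gamma^2}{1-\rho}\Big\},\qquad \Gamma^2=\sigma_a^2+(\log 2J)^\kappa\,V.\tag{3}$$
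*For a renewal line, the same bound holds for $\mathbb EW_n$.*

**Theorem 2. (Both Exponents Are Attained)** *Fix $\mu,\sigma_s>0$ and $\kappa\in\{1/2,3/2\}$. There is $J_0$, depending only on $\mu\sigma_s$, such that the following holds whenever $J\ge J_0$, $n\ge2J$ and $\rho=\lambda/\mu\in[1/2,1)$. There are independent service times, each with mean $1/\mu$, variance $\sigma_s^2$ and finite exponential moments, such that for any arrivals satisfying Assumption 1,*
$$\mathbb EW_i\ge c\min\Big\{\Gamma\sqrt n,\ \frac{\lambda\Gamma^2}{1-\rho}\Big\}\quad\text{for all } i\ge n/2,\qquad \Gamma^2=(\log 2J)^\kappa J\sigma_s^2.\tag{4}$$
*For $\kappa=1/2$, all service times have the same law. For $\kappa=3/2$, the law of $X_{ij}$ is periodic in $i$. The laws may depend on $J$, $n$ and $\rho$.*

Taking $n$ large in Theorem 2 gives the long-run lower bounds.

## 3. Upper Bounds

We first bound the fluctuations within a block of consecutive jobs. We then treat the blocks as customers of a single queue.

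### 3.1. Behavior of One Block

The block will be compared with the following model. There are lines $b=1,\ldots,r$ with widths $v_b>0$ that sum to one. For $k=0,\ldots,K-1$, line $b$ carries a Poisson process on the time interval $(0,1)$. Its rate is $p_{bk}$, and its points have *level* $k$ and mark $\omega_k=2^{-k}$. The processes are independent. A *chain* is a sequence of points with increasing times and nondecreasing lines. Its weight is the sum of its marks.

**Proposition 1. (Insertion Estimate for Unequal Lines)** *Let $Q,B>0$. Suppose that for every $b$,*
$$\sum_k\omega_k^2p_{bk}\le Qv_b\qquad\text{and}\qquad\sum_k\omega_kp_{bk}\le B .$$
*Then the largest chain weight has mean at most $C(K^{1/4}Q^{1/2}+B+1)$.*

The proof is in the Appendix.

Fix a block of $x$ consecutive jobs. Let $L$ be the largest sum of the $Y_{ij}$ along a path inside the block. The endpoints are free and the empty path is allowed.

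**Proposition 2. (Fluctuations of a Block)** *With $\kappa$ as in Theorem 1, $\mathbb EL^2\le C(\log2J)^\kappa Vx$.*

*Proof of Proposition 2.* Assume $V>0$ and number the jobs $1,\ldots,x$. Doob's inequality gives, for independent centered variables $\xi_l$,
$$\mathbb E\max_{s\le t}\Big(\sum_{l=s}^t\xi_l\Big)^2\le16\sum_l\operatorname{Var}\xi_l.\tag{5}$$
A path meets each station in an interval of jobs. The Efron–Stein inequality, applied by resampling one station at a time, and Eq. (5) give $\operatorname{Var}L\le32Vx$. It remains to bound $\mathbb EL$.

**(a) Tiles.** We group consecutive stations into bands. If $x\ge J$, each station is a band. If $x<J$, take a partition with the fewest bands in which each band is a single station or has $\sum\sigma_j^2\le V/x$. Any two adjacent bands then have $\sum\sigma_j^2>V/x$. In both cases there are at most $2N$ bands, where $N=\min(x,J)$.

Let $s_b^2$ be the sum of the $\sigma_j^2$ in band $b$. Choose $v_b$ proportional to $s_b^2/V+1/N$, with $\sum_bv_b=1$, and let $h_b=\lceil xv_b/2\rceil$. The normalizing sum lies in $[1,3]$, so
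$$v_b\ge\frac1{3N},\qquad s_b^2\le3Vv_b,\qquad \frac{xv_b}2\le h_b\le\min(4xv_b,\,x).$$
A band with several stations has $v_b\le2/x$, and hence $h_b=1$.

Cut band $b$ into *tiles* of $h_b$ consecutive jobs, completing the last tile with later jobs if necessary. Each tile lies within one station or within one job, so a path meets it in an interval. For each tile, let $Z\geq 0$ be the largest sum of the $Y_{ij}$ over a possibly empty interval of the tile, divided by $20\sqrt{Vx}$. These variables are independent, and Eq. (5) gives
$$\mathbb EZ^2\le \frac{16h_bs_b^2}{400Vx}\le\frac{v_b^2}2.\tag{6}$$
The sum along a path is at most $20\sqrt{Vx}$ times the sum of $Z$ over the tiles that it meets.

**(b) Small and large values.** A path that advances by $\tau_b$ jobs within band $b$ meets at most $\tau_b/h_b+2$ tiles there, and $\sum_b\tau_b\le x$. Tiles with $Z\le v_b$ therefore contribute at most $4$. Band $b$ has at most $4/v_b$ tiles. By Eq. (6), the sum of all values $Z>1$ has mean at most $2$.

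**(c) Intermediate values.** Round each $Z\in(v_b,1]$ up to the nearest $\omega_k$, and set all other values to zero. Only levels $k<K=\lceil\log_2 3J\rceil$ with $\omega_k>v_b$ occur. For these levels, define $\pi_{bk}$ as follows. In a renewal line, it is the probability that the rounded value is $\omega_k$, which is the same for all tiles of the band. Otherwise, it is the Chebyshev bound $2v_b^2/\omega_k^2$ on that probability. Set $\pi_{bk}=0$ for the other levels. By Eq. (6),
$$\pi_{bk}\le \frac{2v_b^2}{\omega_k^2},\qquad \sum_k\omega_k^2\pi_{bk}\le\begin{cases}2v_b^2&\text{for a renewal line,}\\2Kv_b^2&\text{otherwise.}\end{cases}\tag{7}$$

Assign to tile $l=0,1,\ldots$ of band $b$ the following time interval on line $b$:
$$\Big(\frac{o_b+lh_b}{10x},\ \frac{o_b+(l+1)h_b}{10x}\Big),\qquad o_b=\sum_{a<b}(h_a+h_{a+1}).$$
These intervals lie in $(0,1)$ and have length at least $v_b/20$. Since $o_{b'}-o_b\ge h_b+h_{b'}$ for $b'>b$, the tiles met by a path receive disjoint intervals in increasing order.

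Take $p_{bk}=40\pi_{bk}/v_b$. The interval of a tile then contains at least $2\pi_{bk}$ points of level $k$ on average. By Eq. (6), a rounded value is nonzero with probability at most $1/2$, and $1-e^{-2p}\ge p$ for $p\in[0,1/2]$. Thus the largest mark in the interval stochastically dominates the rounded value. Coupling independently over tiles, the intermediate values along any path sum to at most the largest chain weight.

By Eq. (7), Proposition 1 applies with $B=160$, and with $Q=80$ for a renewal line or $Q=80K$ otherwise. Hence $\mathbb EL\le CK^{\kappa/2}\sqrt{Vx}$. □

### 3.2. Transient and Long-Run Behavior

*Proof of Theorem 1.* For a block of $x$ jobs, let $M$ be $L$ plus the largest sum of $1/\lambda-T_i$ over a possibly empty interval of the block. By Proposition 2 and Eq. (5),
$$\mathbb EM^2\le\Lambda^2x,\qquad\Lambda=C_0\Gamma,$$
where we take $C_0$ large enough that $\Lambda^2\ge V$. We may assume $\Lambda>0$. Put $U_i=\sum_jY_{ij}$, which has mean zero. Centering Eq. (1) gives
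$$W_i+U_i\le\max_{k\le i}\Big(\max_{\pi:(k,1)\to(i,J)}\sum_\pi Y+\sum_{l=k+1}^i\Big(\frac1\lambda-T_l\Big)-\delta(i-k)\Big).\tag{8}$$
Using one block of $i$ jobs, we obtain $\mathbb EW_i\le\Lambda\sqrt i$. This proves the first bound in Eq. (3).

For the second, split the jobs into blocks of $x=\lceil16\Lambda^2/\delta^2\rceil$, with associated variables $M_1,M_2,\ldots$. Then $\mathbb EM_b\le\eta:=\delta x/4$. Define
$$R_0=0,\qquad R_b=(R_{b-1}+M_b-\mathbb EM_b-\eta)^+,$$
and let $O_b$ be the negative part of the same expression. As in Kingman's argument,
$$\mathbb ER_b^2+\mathbb EO_b^2=\mathbb ER_{b-1}^2-2\eta\,\mathbb ER_{b-1}+\operatorname{Var}M_b+\eta^2 .$$
Since $\sum_{b\le r}\mathbb EO_b=r\eta+\mathbb ER_r$, we have $\sum_{b\le r}\mathbb EO_b^2\ge r\eta^2$. Summing over $b$ yields
$$\frac1r\sum_{b=1}^r\mathbb ER_{b-1}\le\frac{\Lambda^2x}{2\eta}=\frac{2\Lambda^2}\delta.\tag{9}$$
Also, $R_{b-1}\ge\sum_{l=a}^{b-1}(M_l-\delta x/2)$ for every $a\le b$.

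**(a)** Suppose $x\ge2$, so that $x\le32\Lambda^2/\delta^2$. If job $i$ is in block $b$ and job $k$ is in block $a$, then $i-k\ge(b-a-1)x$. Eq. (8) gives $W_i+U_i\le M_b+R_{b-1}+\delta x$. Hence $\mathbb EW_i\le\mathbb ER_{b-1}+40\Lambda^2/\delta$.

**(b)** Suppose $x=1$. The term $k=i$ in Eq. (8) equals $U_i$, and every other term is at most $M_i+R_{i-1}-\delta/2$. Thus $W_i\le R_{i-1}+(M_i-U_i-\delta/2)^+$. The inequality $(y-\delta/2)^+\le y^2/(2\delta)$ gives $\mathbb EW_i\le\mathbb ER_{i-1}+2\Lambda^2/\delta$.

By Eq. (9), the terms $\mathbb ER_{b-1}$ average at most $4\Lambda^2/\delta$ over the first $n$ jobs when $n\ge x$. They vanish when $n<x$. This proves Eq. (3).

In a renewal line, restricting Eq. (1) for $S_{n+1}$ to $k\ge2$ gives a variable distributed as $S_n$. So $\mathbb EW_n$ is nondecreasing, and $\mathbb EW_n\le2\overline W_{2n}$. □

## 4. Lower Bounds

We construct the service times in the continuum, with job coordinate $t$ and station coordinate $u$. An *environment* is a Poisson process of positively marked points in $[0,1]^2$ such that the total mark in each Borel set has variance at most the area of the set. A chain is now a sequence of points that is nondecreasing in both coordinates.

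**Proposition 3. (Environments with Heavy Chains)** *For all sufficiently large integers $K$, there are environments with all marks in $[e^{-C_1K},1]$ whose largest chain weight has mean at least*

**(a)** *$cK^{1/4}$, with a spatially homogeneous intensity;*

**(b)** *$cK^{3/4}$, with a deterministic, spatially varying intensity.*

Both constructions use coordinates $(u,z)$, where $t=u+\varepsilon z$ and $0<\varepsilon\le1$. An area in $(t,u)$ is $\varepsilon$ times the corresponding area in $(u,z)$. Points on a polygonal graph $z=f(u)$ with slopes in $[-1/\varepsilon,1/\varepsilon]$ form a chain.

The *length* $\ell_I$ of a segment $I$ always means the length of its projection on the $u$-axis. If $I$ starts at $(u_0,z_0)$ and has slope $s_I$, let
$$A_I(u,z)=\big(u_0+\ell_Iu,\ z_0+\ell_I(s_Iu+z)\big).$$
This map sends the *unit segment*, from $(0,0)$ to $(1,0)$, onto $I$. It multiplies lengths by $\ell_I$ and areas by $\ell_I^2$, and adds $s_I$ to slopes. Moreover $A_I\circ A_{I'}=A_{A_I(I')}$. The *diamond* of $I$ is $A_I(D)$, where
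$$D=\{(u,z):0<u<1,\ |z|<\min(u,1-u)\}.$$
The open square $D_0=(1/4,3/4)\times(-1/4,1/4)$ is contained in $D$.

### 4.1. Identical Service Laws

*Proof of Proposition 3(a).* Let $\varepsilon=1/(3\sqrt K)$ and $\ell_k=(3/4)^k$. For $0\le k<5K$, place independent points of class $k$ in the unit square, with $(t,u)$-intensity $1/(\varepsilon\ell_k^2)$ and mark $\ell_k\sqrt{\varepsilon/(5K)}$. Each class contributes variance $1/(5K)$ per unit area, so this is an environment.

Starting from the unit segment, refine a polygon in $K$ rounds. A segment is *active* if $|s_I|\le2\sqrt K$. In each round, give each active segment $I$ the class $k$ with $\ell_{k+1}<\ell_I\le\ell_k$. Replace $I$ by two segments through the leftmost point of class $k$ in $A_I(D_0)$. If there is no such point, use the midpoint of $I$.

Each replacement changes slopes by at most one, so all slopes stay within $[-1/\varepsilon,1/\varepsilon]$. For the same reason, each inspected region lies in the unit square. New segments have lengths between $\ell_I/4$ and $3\ell_I/4$. Classes therefore increase strictly under refinement, and the classes used stay below $5K$. Inspections of the same class thus concern disjoint ranges of $u$. Given the past, each inspection finds a point with probability at least $1-e^{-9/64}$.

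Now fix the environment and choose $u$ uniformly. The slope above $u$ is a martingale in the round number, with increments bounded by one. By Chebyshev's inequality, the active segments have total length at least $3/4$ in every round. The selected points form a chain of mean weight at least $cK\sqrt{\varepsilon/K}$, which has order $K^{1/4}$. □

### 4.2. Job-Dependent Service Laws

In the preceding construction, all scales share the variance available at each location. We now give each location to a single scale. The difficulty is that the points of one scale must be spread over a set of substantial area, which the finer scales can no longer use. The polygon must reach any point of this set while keeping almost all of its length available for refinement. We achieve this by running a branching network through the gaps of a finite stage of a fat Cantor set.

**Lemma 1. (Access Network)** *There is a universal $C_*\ge1$ such that, for each $d\ge1$, there are a finite family $\mathcal N$ of segments and a set $G$ with the following properties.*

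**(a)** *The set $G$ and the diamonds of the segments in $\mathcal N$ are pairwise disjoint subsets of $D$. The area of $G$ is at least $1/32$.*

**(b)** *Each point of $G$ is a vertex of a polygonal graph from $(0,0)$ to $(1,0)$, called its route. The route consists of segments of $\mathcal N$ and two final pieces of total length at most $2^{-d-1}$.*

**(c)** *Each route has slopes at most $(d+1)^2$ in absolute value, and*
$$\sum_{I\in\text{route}}\ell_Is_I^2\le C_*,\qquad\sum_{I\in\text{route}\cap\mathcal N}\ell_I\log(1/\ell_I)\le C_*.\tag{10}$$

*Proof of Lemma 1.* Put
$$n_k=(k+2)^2,\qquad a_0=\frac12,\qquad a_{k+1}=\frac{a_k}2\Big(1-\frac1{n_k}\Big),\qquad m_k=\frac{a_k}{4n_k}.$$
Since $\prod_{k\ge0}(1-1/n_k)=1/2$, we have $2^{-k-2}\le a_k\le2^{-k-1}$.

We construct $4^k$ open squares of side $a_k$ at depth $k$, starting with $D_0$. The *terminals* of a square are the midpoints of its left and right sides, and its *axis* joins them. First put into $\mathcal N$ the two horizontal segments that join $(0,0)$ and $(1,0)$ to the nearer terminals of $D_0$.

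Consider a square of depth $k<d$. Write $a=a_k$ and $m=m_k$, and translate the square to $(0,a)\times(-a/2,a/2)$. Its four children are the squares of side $a_{k+1}$ centered in its four quadrants. Each child has a margin $m$ within its quadrant. Add the following segments to $\mathcal N$:

- the $4n_k$ consecutive pieces of length $m$ of the axis;
- for each $u_0\in\{0,a/2\}$ and each sign, the *ramp* from $(u_0,0)$ to $(u_0+m,\pm a/4)$ and the ramp from $(u_0+a/2-m,\pm a/4)$ to $(u_0+a/2,0)$.

The ramps join the axis to the terminals of the children. They have length $m$ and slope $\pm n_k$. Finally, let $G$ be the union of the diamonds of the axes of the squares of depth $d$. Its area is $4^da_d^2/2\ge1/32$.

To check disjointness in the translated square, let $y(u)$ be the distance from $u$ to $\{0,a/2,a\}$. Then:

- the diamonds of the axis pieces lie in $\{|z|<\min(y(u),m)\}$;
- the diamonds of the ramps lie in $\{y(u)<m,\ 3y(u)<|z|<a/4+m\}$;
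- the children lie in $\{y(u)>m,\ |z|>m\}$.

These three regions are disjoint, and all the diamonds and children lie in the square. Distinct axis pieces have disjoint ranges of $u$. Distinct ramps have disjoint ranges of $u$ or opposite signs of $z$. The two initial diamonds lie in $D\setminus D_0$. Part (a) follows by induction on the depth.

A point of $G$ determines a nested sequence of squares. Its route uses the two initial segments. At each depth $k<d$, it uses the two ramps of the next square and the half of the axis that those ramps do not span. In the last square, the two final pieces join the terminals to the point. They have total length $a_d$ and slopes at most one in absolute value. This proves (b) and the bound on slopes.

The route segments of depth $k$ have total length $a_k-a_{k+1}$. The two sums in Eq. (10) are therefore at most
$$1+\sum_{k\ge0}\frac{a_kn_k}2\qquad\text{and}\qquad\log2+\sum_{k\ge0}a_k\log\frac1{m_k}.$$
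Both series converge. □

*Proof of Proposition 3(b).* Apply Lemma 1 with $d=\lceil\log_2K\rceil+2$. Let $s_*=\sqrt{8C_*K}$ and $\varepsilon=1/(2s_*)$. For large $K$, we have $(d+1)^2\le s_*$.

Let $\mathcal N_0$ consist of the unit segment, and let
$$\mathcal N_{k+1}=\{A_I(I'):I\in\mathcal N_k,\ I'\in\mathcal N\}.$$
These families are deterministic. By Lemma 1(a) and induction, the sets $G_I=A_I(G)$, over all segments of all generations, are pairwise disjoint subsets of $D$. The set $D$ lies in the unit square of the $(t,u)$-plane.

Call $I$ *admissible* if $|s_I|\le s_*$ and $\ell_I\ge e^{-8C_*K}$. For each admissible $I\in\mathcal N_0\cup\dots\cup\mathcal N_{K-1}$, place Poisson points in $G_I$ with $(t,u)$-intensity $1/(\varepsilon\ell_I^2)$ and mark $\ell_I\sqrt\varepsilon$. By disjointness, the variance per unit area is at most one. Each such $G_I$ contains a point with probability at least $1-e^{-1/32}$, independently of the others.

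Again refine a polygon in $K$ rounds, with the unit segment initially active. Replace each active segment $I$ by the image under $A_I$ of a route, chosen to pass through the leftmost Poisson point of $G_I$. If there is no such point, use a fixed route. Admissible images of segments of $\mathcal N$ become active. All other new segments are frozen. All slopes stay at most $2s_*=1/\varepsilon$ in absolute value, so the selected points form a chain.

Fix the environment and choose $u$ uniformly. The segment above $u$ can freeze within $K$ rounds in three ways.

1. It is a final piece. This has probability at most $K2^{-d-1}\le1/8$.
2. Its slope exceeds $s_*$ in absolute value. Every route starts and ends at height zero, so the slope is a martingale. By Eq. (10), its second moment is at most $C_*K$. This event has probability at most $1/8$.
3. It is a network segment of length below $e^{-8C_*K}$. By Eq. (10), the total increase of $\log(1/\ell_I)$ over steps to network segments has mean at most $C_*K$. By Markov's inequality, this event has probability at most $1/8$.

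The active segments therefore have total length at least $1/2$ in every round. The sets inspected in a round are disjoint from all sets inspected earlier. Hence the chain has mean weight at least
$$\tfrac12K\big(1-e^{-1/32}\big)\sqrt\varepsilon\ \ge\ cK^{3/4}.\qquad\square$$

### 4.3. From Environments to Service Times

*Proof of Theorem 2.* Let $K=\lfloor(\log J)/(2C_1)\rfloor$. Use Proposition 3(a) if $\kappa=1/2$ and Proposition 3(b) if $\kappa=3/2$. All marks are at least $J^{-1/2}$.

For an integer $x\ge J$, divide the unit square into an $x\times J$ grid. Let $Z_{ij}$ be $\sigma_s\sqrt{xJ}$ times the total mark in cell $(i,j)$. The mean total mark of a Poisson process is at most its variance divided by the smallest mark. The $Z_{ij}$ are thus independent and nonnegative, with
$$\operatorname{Var}Z_{ij}\le\sigma_s^2,\qquad\mathbb EZ_{ij}\le\sigma_s/\sqrt x .$$
The cells containing a chain lie on a path, so
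$$\mathbb E\max_{\pi:(1,1)\to(x,J)}\sum_\pi Z\ \ge\ cK^{\kappa/2}\sigma_s\sqrt{xJ}.\tag{11}$$

Use an independent copy of this array for each successive period of $x$ jobs, and set
$$X_{ij}=1/\mu+Z_{ij}-\mathbb EZ_{ij}+\xi_{ij}.$$
Here the $\xi_{ij}$ are independent of each other and of $Z$. Each is centered, takes at most two values, is at least $-1/(2\mu)$, and has variance $\sigma_s^2-\operatorname{Var}Z_{ij}$. We use the same law whenever these variances agree. If $J\ge4\mu^2\sigma_s^2$, then $X_{ij}\ge0$. The service times have the required moments and periodicity, and they are identically distributed when $\kappa=1/2$.

For a job $i\ge x$, consider the last period completed at or before $i$. In Eq. (1), follow a path that is optimal for $Z$ across that period, and then continue along station $J$ to job $i$. The first part has at most $2x$ sites, and the whole path advances by at most $2x$ jobs. Its choice is independent of the arrivals, the $\xi_{ij}$ and later periods. For large $J$, Eq. (11) gives
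$$\mathbb EW_i\ \ge\ cK^{\kappa/2}\sigma_s\sqrt{xJ}-2\sigma_s\sqrt x-2\delta x\ \ge\ c_1\Gamma\sqrt x-2\delta x .$$
Choose $x=\lfloor\min\{n/2,\ (c_1\Gamma/(4\delta))^2\}\rfloor$. Since $n\ge2J$ and $\delta\le1/\mu$, we have $x\ge J$ once $J\ge J_0(\mu\sigma_s)$. Then $\mathbb EW_i\ge c_1\Gamma\sqrt x/2$ for all $i\ge x$, which implies Eq. (4). □

## 5. Insights

### 5.1. Choice of the Variability Parameters

By Theorem 1, the formula $\Phi_n$ in Eq. (2) bounds $\overline W_n$ when
$$\Gamma_a=C\sigma_a,\qquad\Gamma_s^{(j)}=C\sigma_j(\log2J)^{\kappa/2}.$$
The dependence on $n$ and $\rho$ found by BBY is therefore valid for the stochastic line. By Theorem 2, the factor $(\log2J)^{\kappa/2}$ cannot be replaced by one of smaller order. In particular, the inequality preceding Eq. (42) of BBY fails by an unbounded factor, even for identical light-tailed stations.

### 5.2. Limits of Two-Moment Approximations

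One might hope to correct this by choosing other distributions for the variability parameters. The next result applies to every such choice that depends only on $J$ and the first two moments.

**Corollary 1. (Best Possible Two-Moment Prediction)** *Let $\rho=\lambda/\mu\in[1/2,1)$ and let $J$ exceed a universal constant. Let $\mathcal R$ be the class of renewal lines whose interarrival times have mean and standard deviation $1/\lambda$, and whose service times have mean and standard deviation $1/\mu$. Write $s=\lim_n\mathbb ES_n$. Then*
$$c(\log J)^{1/4}\ \le\ \inf_{F>0}\ \sup_{\mathcal R}\ \max\Big\{\frac Fs,\frac sF\Big\}\ \le\ C(\log J)^{1/4}.$$

*Proof of Corollary 1.* The middle expression equals $(\sup_{\mathcal R}s/\inf_{\mathcal R}s)^{1/2}$. The Markovian line has $s=s_M:=J/(\mu(1-\rho))$ (Burke 1956). By Theorems 1 and 2, $\sup_{\mathcal R}s$ has order $s_M\sqrt{\log J}$. It suffices to show that $s\ge s_M/2$ throughout $\mathcal R$.

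We use the classical comparison with deterministic arrivals. Let $\alpha_n$ be the arrival epoch of job $n$ at station $j$. For fixed $r<n$, the wait of job $n$ there is at least
$$\max_{0\le l\le r}\Big(\sum_{i=n-l}^{n-1}X_{ij}-(\alpha_n-\alpha_{n-l})\Big).$$
The epochs are independent of the service times at station $j$. Mean upstream system times are nondecreasing and bounded, so $\mathbb E(\alpha_n-\alpha_{n-l})\to l/\lambda$. Apply Jensen's inequality to the epochs, then let $n\to\infty$ and $r\to\infty$. The limiting mean wait is at least the mean wait $w$ of the corresponding $D/GI/1$ queue.

The stationary idle time $O$ between services in that queue satisfies $0\le O\le1/\lambda$ and $\mathbb EO=\delta$. The identity $2\delta w=\mu^{-2}+\delta^2-\mathbb EO^2$ (Marshall 1968) then gives $w+1/\mu\ge1/(2\mu(1-\rho))$. Summing over the stations proves the claim. □

### 5.3. Last Passage Percolation

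The same estimates solve an extremal problem for passage times.

**Corollary 2. (Largest Passage Time under a Second Moment Bound)** *Among $N\times N$ arrays of independent nonnegative weights with second moments at most one, the supremum of the mean last passage time has order $N(\log N)^{3/4}$ as $N\to\infty$. If the weights within each row are identically distributed, it has order $N(\log N)^{1/4}$.*

*Proof of Corollary 2.* Treat rows as stations. The means contribute at most $2N$ to any path, so Proposition 2 gives the upper bounds. Eq. (11), with $x=J=N$ and $\sigma_s=1/2$, gives the lower bounds. □

## 6. Concluding Remarks

For $J$ single-server queues with equal loads $\rho\ge1/2$ and fixed first two moments, the largest long-run mean wait has order $J\sqrt{\log J}/(1-\rho)$ over renewal lines. It has order $J(\log J)^{3/2}/(1-\rho)$ over all lines with independent primitives. The worst case formula of BBY captures both orders once its parameters carry the appropriate logarithmic factor.

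We have not optimized the constants, and the lower bounds require large $J$. They limit uniform guarantees and do not conflict with the accuracy that BBY report for particular distributions. Theorem 1 uses only the bottleneck load, and we do not claim that it is sharp for every profile of unequal loads and variances. Multi-server stations and initial backlogs are not treated here.

## References

C. Bandi, D. Bertsimas, and N. Youssef. Robust transient multi-server queues and feedforward networks. Manuscript submitted to *Operations Research*.

J. Baslingker, D. Spivak, and B. Virág. The shape function of last passage percolation up to constants. arXiv:2611.24319, 2026a.

J. Baslingker, D. Spivak, and B. Virág. Sharp integral condition for linear growth of greedy lattice animals. arXiv:2611.24341, 2026b.

D. Bertsimas, D. Gamarnik, and A. Rikun. Performance analysis of queueing networks via robust optimization. *Operations Research*, 59, 2011.

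A. Burchard, J. Liebeherr, and F. Ciucu. On superlinear scaling of network delays. *IEEE/ACM Transactions on Networking*, 19, 2011.

P. J. Burke. The output of a queuing system. *Operations Research*, 4, 1956.

F. Ciucu and S. Mehri. Poly-exp bounds in tandem queues. arXiv:2304.10162, 2023.

S. Ganguly, V. Ginsburg, and K. Nam. Last passage percolation in hierarchical environments. arXiv:2411.08018, 2024.

P. W. Glynn and W. Whitt. Departures from many queues in series. *Annals of Applied Probability*, 1, 1991.

J. F. C. Kingman. Some inequalities for the queue GI/G/1. *Biometrika*, 49, 1962.

K. T. Marshall. Some inequalities in queuing. *Operations Research*, 16, 1968.

J. B. Martin. Linear growth for greedy lattice animals. *Stochastic Processes and their Applications*, 98, 2002.

J. B. Martin. Limiting shape for directed percolation models. *Annals of Probability*, 32, 2004.

T. Osogami and R. Raymond. Analysis of transient queues with semidefinite optimization. *Queueing Systems*, 73, 2013.

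## Appendix. Proof of Proposition 1

The exposure of levels and the iteration of exponential sums follow Baslingker et al. (2026a). We replace their quadratic energy by a sum of square roots of areas, a quantity that appears in their lower bound. The cost of a level then depends on the chain, and a maximal inequality bounds the total cost.

**(a) Scores.** Put $q_{bk}=\omega_k^2p_{bk}/v_b$, so that $\sum_kq_{bk}\le Q$. Let $u_b=v_1+\dots+v_b$, and add an empty line $0$ with $u_0=0$. Attach to every chain two unmarked endpoints, one at time $0$ on line $0$ and one at time $1$ on line $r$.

A *link* is a pair of consecutive points. A link from line $b_1$ to line $b_2$ has a duration $\Delta t$ and a width $\Delta u=u_{b_2}-u_{b_1}$. If $\Delta u>0$, put
$$\bar q_k=\frac1{\Delta u}\sum_{b_1<b\le b_2}v_bq_{bk}.$$
For a chain $\gamma$, let $\Psi(\gamma)=\sum_{\text{links}}\sqrt{\Delta t\,\Delta u}$. By the Cauchy–Schwarz inequality, $\Psi\in[0,1]$ and inserting points cannot increase $\Psi$.

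Let $\gamma_k$ be the subchain of points of level less than $k$, and let $|\gamma_k|$ be its number of marked points. Fix $\beta>0$ and define
$$H_k=4e\,\omega_k\sum_b\ \sum_{\substack{\text{links of }\gamma_{k+1}\\ \text{within line }b}}p_{bk}\Delta t,\qquad E_k=C_2\beta^{-1/3}\sum_{\substack{\text{links of }\gamma_k\\ \Delta u>0}}\bar q_k^{\,2/3}\sqrt{\Delta t\,\Delta u},$$
where $C_2=\frac32(32e/3)^{2/3}$. Define scores by $F_0=0$ and
$$\begin{aligned}F_{k+1}-F_k={}&\omega_k\big(|\gamma_{k+1}|-|\gamma_k|\big)-\beta\big(\Psi(\gamma_k)-\Psi(\gamma_{k+1})\big)\\&-H_k-E_k-\omega_k\big(|\gamma_k|+1\big)\log\tfrac43 .\end{aligned}\tag{12}$$
The score $F_k$ depends only on $\gamma_k$.

**(b) Inserting one level.** We claim that, for each fixed $\gamma_k$,
$$\mathbb E\sum_{\gamma_{k+1}}\exp\big((F_{k+1}-F_k)/\omega_k\big)\le1,\tag{13}$$
where the sum runs over all ways of inserting points of level $k$. The sum is a product of independent factors, one for each of the $|\gamma_k|+1$ links. Fix a link, and omit for now the last two terms of Eq. (12).

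Call an inserted point a *repeat* if it lies on the same line as its predecessor, and a *leader* otherwise. The exponent can only increase if we ignore repeats when computing $\Psi(\gamma_{k+1})$, and keep in $H_k$ only links that end at a repeat. By the Poisson factorial moment formula, the expected sum is an integral with a factor $e\,p_{bk}$ for each inserted point.

Integrating a repeat over its distance from its predecessor gives at most
$$\int_0^\infty e\,p_{bk}\exp(-4e\,p_{bk}s)\,ds\le\tfrac14 .$$
Any number of repeats may follow the left endpoint or a leader. With $N$ leaders, the repeats therefore contribute at most $(4/3)^{N+1}$. If $\Delta u=0$, there are no leaders and the link contributes at most $4/3$.

If $\Delta u>0$, the leaders lie on strictly increasing lines in $(b_1,b_2]$. Put
$$m=\Delta t\sum_{b_1<b\le b_2}p_{bk}=\frac{\bar q_k\Delta t\,\Delta u}{\omega_k^2},\qquad A=\frac{\beta\sqrt{\Delta t\,\Delta u}}{\omega_k}.$$
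The leaders divide $\Delta t$ and $\Delta u$ in proportions $x_0,\ldots,x_N$ and $y_0,\ldots,y_N$. Since $1-\sum_l\sqrt{x_ly_l}=\frac12\sum_l(\sqrt{x_l}-\sqrt{y_l})^2$, the link contributes at most
$$\frac43\sum_{N\ge0}\frac{(4em/3)^N}{N!}\,\mathcal I_N,\qquad \mathcal I_N=\sup_y\int\exp\Big(-\frac A2\sum_{l=0}^N(\sqrt{x_l}-\sqrt{y_l})^2\Big)dx_1\cdots dx_N .$$
Here $x$ and $y$ range over probability vectors, and $\mathcal I_0=1$.

For $N\ge1$ we have $\mathcal I_N\le(8/\sqrt{NA})^N$. If $N>A$, this follows from $\mathcal I_N\le1/N!\le(e/N)^N$. If $N\le A$, drop the term $l=0$ and use
$$\int_0^\infty e^{-A(\sqrt x-\sqrt y)^2/2}\,dx\le2\sqrt{2\pi y/A}+2/A .$$
The arithmetic–geometric mean inequality and $\sum_{l=1}^N\sqrt{y_l}\le\sqrt N$ then give
$$\mathcal I_N\le\Big(2\sqrt{2\pi/(NA)}+2/A\Big)^N\le\big(8/\sqrt{NA}\big)^N .$$
With $\zeta=32em/(3\sqrt A)$, the link therefore contributes at most
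$$\frac43\sum_{N\ge0}\frac{\zeta^N}{(N!)^{3/2}}\le\frac43\exp\Big(\frac32\zeta^{2/3}\Big)=\frac43\exp\Big(\frac{C_2\beta^{-1/3}\bar q_k^{\,2/3}\sqrt{\Delta t\,\Delta u}}{\omega_k}\Big).$$
The two omitted terms of Eq. (12) cancel these factors. This proves Eq. (13).

**(c) Iterating over levels.** Let $\mathcal Z_0=1$ and $\mathcal Z_{k+1}=\sum\exp(F_{k+1}/\omega_k)$, summed over all chains with levels at most $k$. Since $\omega_{k-1}=2\omega_k$, Eq. (13) gives
$$\mathbb E[\mathcal Z_{k+1}\mid\text{levels below }k]\le\sum_{\gamma_k}\exp(F_k/\omega_k)\le\mathcal Z_k^2 .$$
As $\omega_k\le1$, Jensen's inequality yields $\mathbb E\mathcal Z_{k+1}^{\omega_k}\le\mathbb E\mathcal Z_k^{2\omega_k}$. By induction,
$$\mathbb E\exp\big(\max_\gamma F_K\big)\le\mathbb E\mathcal Z_K^{\omega_{K-1}}\le1 .$$
Hence $\mathbb E\max_\gamma F_K\le0$.

**(d) Bounding the costs.** Fix a chain $\gamma$. Let $\tau_b$ be the time between its first and last points on line $b$, endpoints included, with $\tau_b=0$ if there are none. Then $\sum_b\tau_b\le1$, and
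$$\sum_kH_k\le4e\sum_b\tau_b\sum_k\omega_kp_{bk}\le4eB .$$
Since $\sum_{k>l}\omega_k\le\omega_l$, we also have $\sum_k\omega_k(|\gamma_k|+1)\le\operatorname{weight}(\gamma)+2$.

It remains to bound $\sum_kE_k$. The intervals $(u_{b_1},u_{b_2}]$ of the links of $\gamma_k$ partition $(0,1]$, and these partitions refine as $k$ grows. Let $g_k(u)=\Delta t/\Delta u$ on each nonempty interval. Under Lebesgue measure, $(g_k)$ is a nonnegative supermartingale with $g_0=1$. Indeed, refinement preserves total duration except for the part assigned to links of zero width. The maximal inequality shows that $\{\max_kg_k>y\}$ has measure at most $1/y$. Therefore
$$\int_0^1\max_kg_k^{3/4}\,du\le4 .$$

Let $q_k(u)=q_{bk}$ on $(u_{b-1},u_b]$. Then $\bar q_k$ is the conditional expectation of $q_k$ given the $k$th partition, and $g_k$ is measurable for that partition. By Hölder's inequality,
$$\begin{aligned}\frac{\beta^{1/3}}{C_2}\sum_kE_k=\sum_k\int_0^1\big(\bar q_k\,g_k^{3/4}\big)^{2/3}du&\le K^{1/3}\Big(\sum_k\int_0^1\bar q_k\,g_k^{3/4}\,du\Big)^{2/3}\\&=K^{1/3}\Big(\int_0^1\sum_kq_k\,g_k^{3/4}\,du\Big)^{2/3}\le K^{1/3}(4Q)^{2/3}.\end{aligned}$$

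Summing Eq. (12) over $k$, we find that every chain satisfies
$$\big(1-\log\tfrac43\big)\operatorname{weight}(\gamma)\le F_K+\beta+4eB+C_2\beta^{-1/3}K^{1/3}(4Q)^{2/3}+2\log\tfrac43 .$$
Take $\beta=K^{1/4}Q^{1/2}$, maximize over $\gamma$, and apply part (c). □
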